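\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\jj}{\mathbf{j}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Pf}{Pf}
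\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\cond}{cond}

\title{\textsc{Almost Orthonormal Families of Eigenvectors\\
in the Complex and Quaternionic Ginibre Ensembles}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two eigenvectors of a complex or quaternionic Ginibre matrix are known to be almost orthogonal when their eigenvalues are mesoscopically separated. We determine how far this extends to large families. A matrix of size $N$ has an asymptotically orthonormal family of $k$ right eigenvectors if and only if $k=o(N/\log N)$, even when the family may be chosen with full knowledge of the matrix.

We then solve the critical case. If $k\sim tN/\log N$ with $t>0$ fixed, the least condition number of a family of $k$ unit right eigenvectors converges in probability to
$$
\Big(1+\tfrac t2+\sqrt{t+t^2/4}\Big)\,e^{\sqrt{t+t^2/4}}
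$$
in both ensembles. The best possible values of the extreme eigenvalues of the Gram matrix converge to the edges of a free log-normal distribution. The lower bound holds for all families simultaneously, and we construct a family that attains it in the limit.
\end{abstract}

\tableofcontents

\section{Introduction}

The Gaussian matrices introduced by Ginibre \cite{Gin} are far from normal. Since the work of Chalker and Mehlig \cite{CM}, this has mostly been measured by overlaps between left and right eigenvectors, which are of the order of the dimension. Angles between right eigenvectors give the opposite impression. Benaych-Georges and Zeitouni \cite{BZ} in the complex case, and Dubach \cite{Dub} in the quaternionic case, computed their law and found that two eigenvectors are nearly orthogonal unless their eigenvalues are microscopically close. The aim of this paper is to find the number of eigenvectors at which near-orthogonality breaks down, however well they are selected.

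\subsection{Ginibre ensembles and Gram matrices}

Let $\F$ be $\C$ or $\HH$. We write quaternions as $u+v\jj$ with $u,v\in\C$, and call $u$ the complex part. A \emph{standard} variable in $\F$ has density proportional to $e^{-|q|^2}$. We denote the operator norm by $\|\cdot\|$, the Frobenius norm by $\|\cdot\|_2$, and the real part of the trace by $\Tr$. The usual facts about singular values, such as interlacing and H\"older's inequality for traces, hold over $\HH$ through the representation of quaternions by $2\times2$ complex matrices.

Let $G$ be an $N\times N$ matrix with i.i.d.\ standard entries in $\F$. Its unscaled eigenvalues are $\la_1,\dots,\la_N$. When $\F=\HH$, each class of right eigenvalues is represented by its element in the upper half-plane. The eigenvalues fill a domain $\Omega_N=\sqrt N\,\Omega_1$, which is the disk of radius $\sqrt N$ for $\F=\C$ and the upper half-disk of radius $\sqrt{2N}$ for $\F=\HH$. Its area is $\pi N$ in both cases.

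Choose unit vectors $v_i\in\F^N$ with $Gv_i=v_i\la_i$. For $I\subset\{1,\dots,N\}$, let $\Gamma_I=(v_i^*v_j)_{i,j\in I}$ be the Gram matrix. Its extreme eigenvalues $s_\pm(I)$ are the best constants in
$$
s_-(I)\sum_{i\in I}|c_i|^2\le\Big\|\sum_{i\in I}v_ic_i\Big\|^2\le s_+(I)\sum_{i\in I}|c_i|^2 ,
$$
and the condition number of the family is $\cond(I)=\sqrt{s_+(I)/s_-(I)}$. Passing to a subfamily can only decrease $s_+$ and increase $s_-$.

\subsection{Old and new results}

For $t>0$, set
\begin{equation}\label{kappa}
\kappa(t)=\Big(1+\tfrac t2+\sqrt{t+t^2/4}\Big)e^{\sqrt{t+t^2/4}},
\qquad b_\pm(t)=e^{-t/2}\kappa(t)^{\pm1}.
\end{equation}
Our main result is that, in both ensembles, if $k\log N/N\to t\in(0,\infty)$, then in probability
\begin{equation}\label{main}
\min_{|I|=k}s_+(I)\to b_+(t),\qquad
\max_{|I|=k}s_-(I)\to b_-(t),\qquad
\min_{|I|=k}\cond(I)\to\kappa(t).
\end{equation}
The table places this next to what was known. Comments follow.

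\begin{center}
\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|l|c|c|}
\hline
Family & Behavior & Complex & Quaternionic\\
\hline
$k=2$ & exact law of the angle & \cite{BZ,BD} & \cite{Dub}\\
\hline
$k$ fixed, separation $N^\eps$ & jointly Gaussian angles in the limit & \cite{BZ} & \\
\hline
separation $\gg\sqrt{\log N}$ & $\|\Gamma_I-\Id\|\to0$ if $I$ depends on the spectrum only & \multicolumn{2}{c|}{Proposition \ref{separated}}\\
\hline
$k\sim tN/\log N$ & all families have $\cond\ge\kappa(t)-o(1)$ & \multicolumn{2}{c|}{Theorem \ref{lower}}\\
\hline
$k\sim tN/\log N$ & some family has $\cond\le\kappa(t)+o(1)$ & \multicolumn{2}{c|}{Theorem \ref{upper}}\\
\hline
$k\gg N/\log N$ & $s_+\to\infty$ and $s_-\to0$ for all families & \multicolumn{2}{c|}{Corollary \ref{threshold}}\\
\hline
\end{tabular}
\end{center}

\begin{itemize}
\item The closest earlier results are \cite[Proposition 3.2]{Dub} and \cite[Theorems 1.1 and 1.3]{BZ}. They show that $|v_i^*v_j|$ is of order $|\la_i-\la_j|^{-1}$ for distant eigenvalues. Summing such bounds along the rows of $\Gamma_I$ cannot handle more than about $\sqrt N$ vectors. Work on overlaps, such as \cite{AFK,BD,CR}, describes correlations between a bounded number of eigenvectors. We are not aware of an earlier determination of the threshold $N/\log N$, even up to constants. The search for well-conditioned subfamilies of a general system of vectors goes back to Bourgain and Tzafriri \cite{BT}.

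\item The numbers $b_\pm(t)$ are the edges of the free log-normal law with mean $1$ and variance $t$, studied by Biane \cite{Bia}. This law appears because the eigenvector matrix is a product of factors close to the identity, one for each scale of distances between eigenvalues. The logarithm of the distance plays the role of time in a multiplicative Brownian motion.

\item The lower bound has to cover exponentially many families, whose eigenvalues may be very unevenly spread. A convexity argument shows that uneven spreading does not decrease the positive or negative moments of the Gram matrix, to leading order. A stability estimate then shows that doing better than these moments is too unlikely for any family to achieve it.
\end{itemize}

The proofs use the Gaussian Schur form, and do not cover real or non-Gaussian matrices.

\section{Eigenvalues at small scales}

We only need the following rough information on the spectrum. Finer bulk asymptotics for $\F=\HH$ can be found in \cite{AKMP}.

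\begin{lemma}\label{eigenvalues}
With probability tending to one, the spectrum lies in $(1+o(1))\Omega_N$, and every square of the unit grid contains at most $\log N$ eigenvalues. Moreover, let $\Omega'$ be a compact subset of the interior of $\Omega_1$, and let $\varrho_N\to\infty$ with $\varrho_N\le\log N$. Uniformly over squares of side $\varrho_N$ in $\sqrt N\,\Omega'$, the probability that the square contains no eigenvalue tends to zero.
\end{lemma}

\begin{proof}
The squared radii are distributed as a set of independent gamma variables, with parameters $1,\dots,N$ or $2,4,\dots,2N$ (see \cite{Kos,Rid} and \cite[Theorem 2.6]{Dub}). This gives the first claim. For the others, it suffices to show that the correlation functions satisfy
\begin{equation}\label{rho}
\rho_q\le(Cq)^{q/2},\qquad \rho_1(z)=\pi^{-1}+o(1),\qquad \rho_2(z,w)\le\pi^{-2}+o(1),
\end{equation}
the first bound everywhere, and the others for $z,w\in\sqrt N\,\Omega'$ with $|z-w|\le2\log N$. Indeed, a unit square then contains at least $q$ points with probability at most $(Cq)^{q/2}/q!$, which is smaller than any power of $N$ when $q>\log N$. The last claim follows by the second moment method.

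For $\F=\C$, (\ref{rho}) is immediate from the determinantal formula \cite{Gin}, which gives $\rho_q\le\pi^{-q}$. For $\F=\HH$, formulae (6), (7) and (28) of \cite{Kan} read, in our normalization,
$$
\rho_q(z_1,\dots,z_q)=\pi^{-q}\prod_{i=1}^q(\bar z_i-z_i)\,\Pf\big(\cK(\zeta_a,\zeta_b)\big)_{a,b=1}^{2q},
\qquad \zeta=(z_1,\bar z_1,\dots,z_q,\bar z_q),
$$
where $\cK(z,w)=f(z,w)-f(w,z)$ and, with $\theta=\arg z$ and $\phi=\arg w$,
$$
f(z,w)=e^{i\theta}\sum_{0\le l\le k<N}x_ky_l\,e^{2ik\theta+2il\phi},
\qquad x_k=\frac{|z|^{2k+1}e^{-|z|^2/2}}{(2k+1)!!},
\quad y_l=\frac{|w|^{2l}e^{-|w|^2/2}}{(2l)!!}.
$$
Both sequences are unimodal with bounded sum, and their maxima are $O(1/|z|)$ and $O(1/|w|)$. Summation by parts in either index gives $|f(z,w)|\le C/\max(|\im z|,|\im w|)$. Multiply row $a$ and column $a$ of the Pfaffian by $|2\im\zeta_a|^{1/2}$. The entries become bounded, and Hadamard's inequality gives the first bound in (\ref{rho}).

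Now let $z,w$ lie in $\sqrt N\,\Omega'$ or in its conjugate. The $y_l$ are Poisson weights with mean of order $N$, so their second differences have $\ell^1$ norm $O(1/N)$. Two summations by parts give
$\sum_{l\le k}y_le^{2il\phi}=y_ke^{2i(k+1)\phi}/(e^{2i\phi}-1)+O(1/N)$. Since $|zw|\le(2-c)N$, the remaining sum over $k$ can be completed with an exponentially small error, and
$$
f(z,w)=\frac{e^{-(|z|^2+|w|^2)/2}\sinh(zw)}{w-\bar w}+O(1/N).
$$
Hence $(\bar z-z)\cK(z,\bar z)\to1$, and $\cK(z,w)=O(\log N/N)$ if $|z-w|\le2\log N$. We conclude with the identity
$\rho_2(z,w)=\rho_1(z)\rho_1(w)+4\pi^{-2}\im z\im w\,(|\cK(z,w)|^2-|\cK(z,\bar w)|^2)$.
\end{proof}

\section{Eigenvectors, scale by scale}

\subsection{Schur form and Gaussian comparison}

In the Schur form of $G$, the entries above the diagonal are i.i.d.\ standard and independent of the ordered diagonal (see \cite[Theorem 3.3]{BZ} and \cite[Proposition 3.1]{Dub}). Keeping the upper left corner gives the following.

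\begin{fact}\label{schur}
Condition on the spectrum, and let $J$ be any ordered list of eigenvalues, forming a diagonal matrix $\La$. Let $T$ be upper triangular with diagonal $\La$ and i.i.d.\ standard entries above it. Up to conjugation by a diagonal unitary matrix, $\Gamma_J$ is distributed as $V^*V$, where $TV=V\La$ and $V$ has unit columns.
\end{fact}

We always take $V$ upper triangular with positive diagonal. The quaternionic case rests on the identity
\begin{equation}\label{entry}
(u+v\jj)\la'-\la(u+v\jj)=u(\la'-\la)+v(\bar\la'-\la)\jj .
\end{equation}
In the upper half-plane $|\bar\la'-\la|\ge|\la'-\la|$. Thus $|q\la'-\la q|\ge|\la'-\la||q|$ in both ensembles.

Split $\{1,\dots,n\}$ into consecutive blocks $B$, of sizes $n_B$. Let $U$ have i.i.d.\ standard entries in the blocks $(B,B')$ with $B<B'$, and zeros elsewhere. We call a matrix $W$ of the same shape \emph{$K$-adapted} if
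$$
W_{B,>B}=U_{B,>B}A_B\quad\text{for every }B,
$$
where the square matrix $A_B$ depends only on the rows of $U$ after $B$, and $\|A_B\|\le K$.

A real-linear map $\cM$ has \emph{profile} $(e_{BB'})$ if it acts on each block $(B,B')$ separately, with norm at most $e_{BB'}$ for the Frobenius norm. The \emph{parameters} of the profile are
$$
\sigma^2=\max_B\max\Big(\sum_{B'<B}n_{B'}e_{B'B}^2,\sum_{B'>B}n_{B'}e_{BB'}^2\Big),
\qquad \sigma_*=\max e_{BB'} .
$$
The first half of the next lemma is a discrete form of a classical comparison for martingales with bounded diffusion coefficient \cite{Haj}.

\begin{lemma}\label{comparison}
Let $W$ be $K$-adapted. Then $\E f(W)\le\E f(KU)$ for every convex $f\ge0$. Moreover, there is an absolute constant $C_0$ such that, for $\cM$ as above and $u\ge\sqrt{\log3n}$,
\begin{equation}\label{tail}
\PP\big(\|\cM(W)\|>C_0K(\sigma+u\sigma_*)\big)\le e^{-u^2}.
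\end{equation}
\end{lemma}

\begin{proof}
Let $U'$ be an independent copy of $U$, and let $W'$ have block rows
$$
U_{B,>B}A_B+U'_{B,>B}(K^2-A_B^*A_B)^{1/2}.
$$
Given the later rows of $U$ and $U'$, this is $K$ times a matrix of i.i.d.\ standard variables. So $W'$ has the law of $KU$. As $\E(W'\mid U)=W$, the first claim is Jensen's inequality.

Let $X$ have blocks $e_{BB'}U_{BB'}$. Its covariance, as a real Gaussian vector, dominates that of $\cM(U)$. Therefore $\E f(\cM(W)/K)\le\E f(X)$ for convex $f\ge 0$. By \cite[Theorem 3.1]{BvH}, an $n\times n$ real matrix with independent centered Gaussian entries has expected norm at most $C(\sigma+\sigma_*\sqrt{\log n})$, if its variances are at most $\sigma_*^2$ and sum to at most $\sigma^2$ in each row and column. Applying this to each real coordinate bounds $a=\E\|X\|$. Gaussian concentration gives $\PP(\|X\|>a+y\sigma_*)\le e^{-y^2}$, hence $\E(\|X\|-a-u\sigma_*)_+\le\sigma_*e^{-u^2}$. The function under this expectation is convex, so the same bound holds for $\cM(W)/K$. Markov's inequality yields (\ref{tail}).
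\end{proof}

Let $T=T_0+U$, where $T_0=\bigoplus T_B$ is deterministic and upper triangular with distinct complex diagonal entries, in the upper half-plane if $\F=\HH$. Let $\cL$ act on the block $(B,B')$ as the inverse of $X\mapsto XT_{B'}-T_BX$. This inverse exists by (\ref{entry}) and triangularity. There is a unique $P=\Id+Y$, with $Y$ strictly block upper triangular, such that $TP=PT_0$. Indeed this equation reads
\begin{equation}\label{fixed}
Y=\cL(UP),
\end{equation}
which determines the block rows one at a time from the bottom. We call $P$ the \emph{block diagonalizer}.

\begin{lemma}\label{stopping}
Suppose that $\cL$ has a profile with parameters $\sigma,\sigma_*$, that $u\ge\sqrt{\log3n}$, and that $2C_0(\sigma+u\sigma_*)\le\gamma\le1$. Then $\|Y\|\le\gamma$ with probability at least $1-e^{-u^2}$. On this event, $UP$ coincides with a $(1+\gamma)$-adapted matrix, and $UY$ with a $\gamma$-adapted matrix.
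\end{lemma}

\begin{proof}
The principal submatrices $P_{>B}$ and $Y_{>B}$ depend only on the rows of $U$ after $B$. Define the two adapted matrices by taking $A_B$ to be $P_{>B}$, respectively $Y_{>B}$, times the indicator of $\|Y_{>B}\|\le\gamma$. Call the first one $W$. If $\|Y\|>\gamma$, let $B$ be the last block with $\|Y_{\ge B}\|>\gamma$. By (\ref{fixed}), the rows of $Y$ and $\cL(W)$ agree from $B$ on. So $\|\cL(W)\|>\gamma$, and (\ref{tail}) applies.
\end{proof}

\begin{proposition}[Separated eigenvalues]\label{separated}
There is an absolute constant $C$ with the following property. Let $R\ge2$ and $\varrho\ge C\sqrt{\log R}$. In Fact \ref{schur}, suppose that $J$ has at most $R$ elements, at mutual distances at least $\varrho$. Then with probability at least $1-1/R$,
$$
\|V^*V-\Id\|\le C\sqrt{\log R}/\varrho .
$$
\end{proposition}

\begin{proof}
Take blocks of size one. By (\ref{entry}), $\cL$ has profile $|\la_i-\la_j|^{-1}$. The $i$th nearest neighbor of a point is at distance at least $c\varrho\sqrt i$, so $\sigma^2=O(\log R/\varrho^2)$ and $\sigma_*\le1/\varrho$. Apply Lemma \ref{stopping} with $u^2=\log3R$, and note that $V$ is obtained by normalizing the columns of $P$.
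\end{proof}

\begin{corollary}\label{crude}
With probability tending to one, $s_+(I)\le\log^4N$ for every $I$.
\end{corollary}

\begin{proof}
Color the unit grid periodically. By Lemma \ref{eigenvalues}, this splits the spectrum into $O(\log^3N)$ classes, each $\log N$-separated. With probability tending to one, every class has $s_+\le2$. Finally, $s_+(I)=\|\sum_{i\in I}v_iv_i^*\|$ is subadditive.
\end{proof}

\subsection{Hierarchical configurations}\label{hier}

We fix $M>0$, $\eps\in\{\frac12,\frac13,\dots\}$, an integer multiple $m$ of $1/\eps$, and $\delta\in(0,\frac14)$. We assume that
$$
\gamma:=4C_0\sqrt{M/m}\le\tfrac12 .
$$
An integer $L$ tends to infinity, and we put $r=L^m$ and $r_0=r^\eps$. The notation $o(1)$ refers to this limit, uniformly over the configurations defined below.

Let $Q_*$ be a square of side $r$ with sides parallel to the axes, contained in the closed upper half-plane if $\F=\HH$. Divide it into $L^2$ equal squares, its \emph{children}, and repeat until reaching the \emph{base squares}, of side $r_0$. A square of side $L^l$ has \emph{level} $l$, so that $\eps m\le l\le m$. The \emph{density} of a square $Q$ containing $n_Q$ points of a given set is
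$$
d_Q=2\pi\log r\cdot\frac{n_Q}{\mathrm{area}(Q)} .
$$

\begin{definition}\label{config}
A configuration is a finite subset of $Q_*$ such that
\begin{enumerate}
\item[(i)] for every level $l$, each point is at distance at least $\delta L^l$ from the boundary of its square of level $l$;
\item[(ii)] every base square has density at most $M$.
\end{enumerate}
\end{definition}

We order the children of each square by a translation invariant total order of $\Z^2$, such as the lexicographic one, and list the points accordingly. Let $T$ be upper triangular, with these points as its diagonal $\La$. Its entries between different base squares are i.i.d.\ standard. Its base blocks $T_A$ are deterministic, with $\|T_A-\La_A\|\le\delta r_0/4$.

Let $Q$ be a square whose children $B$ have side $\ell$ and centers $z_B$. The corresponding principal submatrix of $T$ is $T_Q=\bigoplus T_B+U$. Let $P_Q=\Id+Y$ be its block diagonalizer. Let $\cZ$ act on the block $(B,B')$ by taking complex parts and dividing by $z_{B'}-z_B$. Then $Z=\cZ(U)$ has independent complex Gaussian entries, of variances
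$$
w_{BB'}=|z_B-z_{B'}|^{-2}.
$$
The sum of $|x|^{-2}$ over $x\in\Z^2$ with $0<|x|\le2L$ is $2\pi\log L+O(1)$, and exactly one of $\pm x$ precedes $0$. Hence
\begin{equation}\label{sums}
c_B:=\sum_{B'<B}n_{B'}w_{BB'}\le\frac M{2m}+o(1),
\qquad
c'_B:=\sum_{B'>B}n_{B'}w_{BB'}\le\frac M{2m}+o(1).
\end{equation}
Base squares are declared \emph{good}. Any other square $Q$ is good if its children are good, if $\|T_Q-\La_Q\|\le\delta L\ell/4$, and if
\begin{equation}\label{good}
\|Y\|\le\gamma,\qquad\|Z\|\le\gamma,\qquad\|Y-Z\|\le\gamma^2,\qquad
\|Y-\cZ(UP_Q)\|\le(\log r)^{-1/4}.
\end{equation}

\begin{lemma}\label{onestep}
Let $L$ be large. Conditionally on the matrices $T_B$, if all children of $Q$ are good, then $Q$ is good with probability at least $1-5e^{-L}$. In particular $Q_*$ is good with probability $1-o(1)$.
\end{lemma}

\begin{proof}
We ignore empty children. Points of $B$ and $B'$ are at distance at least
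$$
\max\big(2\delta\ell,\,|z_B-z_{B'}|-\sqrt2\ell\big)\ge\delta|z_B-z_{B'}|.
$$
By (\ref{entry}) and the bound $\|T_B-\La_B\|\le\delta\ell/4$, the map $\cL$ has norm at most $2/(\delta|z_B-z_{B'}|)$ on the block $(B,B')$.

We compare it with the inverse of $X\mapsto Xz_{B'}-z_BX$, using the resolvent identity and $\|T_B-z_B\Id\|\le\ell$. This second inverse is $\cZ$ if $\F=\C$. If $\F=\HH$, it differs from $\cZ$ by a map of norm $|\bar z_{B'}-z_B|^{-1}\le1/(\delta r)$, by condition (i) at level $m$. Thus $\cL-\cZ$ has profile
$$
\frac{4\ell}{\delta|z_B-z_{B'}|^2}+\frac1{\delta r},
$$
whose parameters satisfy $\sigma^2=O(M/(\delta^2\log r))$ and $\sigma_*=O(1/(\delta L))$. By (\ref{sums}), both $\cZ$ and $\cL$ then have profiles with $\sigma^2\le M/m$ and $\sigma_*=O(1/(\delta L))$.

Take $u=\sqrt L$. Lemma \ref{stopping} gives $\|Y\|\le\gamma$, and four applications of (\ref{tail}) give
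$$
\|Z\|\le\gamma,\quad\|\cZ(UY)\|\le\gamma^2/2,\quad
\|(\cL-\cZ)(UP_Q)\|\le(\log r)^{-1/4},\quad
\|U\|\le C_0(\sqrt{n_Q}+\sqrt L)=o(L\ell).
$$
Since $Y-Z=\cZ(UY)+(\cL-\cZ)(UP_Q)$, these bounds make $Q$ good. The last claim follows by a union bound over $O(L^{2m})$ squares.
\end{proof}

Let $P^{(l)}$ be the direct sum of the $P_Q$ over squares of level $l$, and put
\begin{equation}\label{product}
P=P^{(m)}P^{(m-1)}\cdots P^{(\eps m+1)}.
\end{equation}
Then $TP=P\bigoplus_AT_A$. If $Q_*$ is good, $\|P\|$ and $\|P^{-1}\|$ are at most $2^m$.

Finally, let $V_0=\bigoplus_AV_A$ be any deterministic matrix with unit columns, block diagonal along the base squares. Define $V_Q$ recursively by normalizing the columns of $P_Q\bigoplus_BV_B$. A column $v$ of $\bigoplus V_B$ is orthogonal to $Yv$, because their supports are disjoint, so the normalizing factor is given by
\begin{equation}\label{norms}
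\|P_Qv\|^2=1+\|Yv\|^2 .
\end{equation}
The matrix $V_{Q_*}$ is $PV_0$ with normalized columns. If each $V_A$ is the eigenvector matrix of $T_A$, then $V_{Q_*}$ is the eigenvector matrix of $T$.

\section{A lower bound for all families}

\subsection{Moments of the Gram matrix}

For an integer $p\ne0$, let $\mathcal I_p$ be the set of pairs of integers $(\alpha,\beta)$ with $\alpha+\beta=p$, where $\alpha,\beta\ge1$ if $p>0$, and $\alpha,\beta\le0$ if $p<0$. Define functions $\mu_p$ by $\mu_0=1$ and
\begin{equation}\label{ode}
\mu_p(0)=1,\qquad \mu_p'=\frac{|p|}2\sum_{(\alpha,\beta)\in\mathcal I_p}\mu_\alpha\mu_\beta .
\end{equation}
These are the free log-normal moments. By Lemma \ref{moments}, they are entire functions with nonnegative coefficients, and $\mu_p(t)^{1/p}\to b_\pm(t)$ as $p\to\pm\infty$.

For functions $f,g$ on $\{1,\dots,L\}^2$, let $\bar f$ be the average of $f$, and put
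$$
\cE(f,g)=\frac1{2\pi L^2\log L}\sum_{x\ne y}\frac{f(x)g(y)}{|x-y|^2}.
$$
Note that $\cE(1,1)\le1+o(1)$. The next lemma is the reason why evenly spread families are optimal.

\begin{lemma}\label{energy}
Let $\varphi,\psi$ be entire functions with nonnegative coefficients, vanishing at $0$. Uniformly over functions $d$ with values in $[0,M]$,
$$
\cE(\varphi\circ d,\psi\circ d)\ge\varphi(\bar d)\psi(\bar d)-o(1).
$$
\end{lemma}

\begin{proof}
First let $0\le f\le1$, and let $\tau\in[\log L,L^2/\log L]$. The kernel $k_\tau(x,y)=e^{-|x-y|^2/\tau}$ is positive definite. Its row sums are at most $(1+o(1))\pi\tau$, and equal to $(1+o(1))\pi\tau$ outside $o(L^2)$ points near the boundary. Therefore
$$
\langle f,k_\tau f\rangle\ge2\bar f\langle f,k_\tau1\rangle-\bar f^2\langle1,k_\tau1\rangle
\ge\pi\tau L^2(\bar f^2-o(1)).
$$
Integrate against $\tau^{-2}\,\mathrm d\tau$. For $x\neq y$ we have $\int_0^\infty k_\tau(x,y)\tau^{-2}\,\mathrm d\tau=|x-y|^{-2}$, and the terms $x=y$ contribute $O(L^2)$. We obtain $\cE(f,f)\ge\bar f^2-o(1)$.

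Now let $i,j\ge1$. By symmetry, the inequality of arithmetic and geometric means, and Jensen's inequality,
$$
\cE(d^i,d^j)\ge\cE\big(d^{(i+j)/2},d^{(i+j)/2}\big)\ge\bar d^{\,i+j}-o(1)M^{i+j},
$$
with $o(1)$ independent of $i,j$. It remains to sum over the coefficients of $\varphi$ and $\psi$.
\end{proof}

In the setting of Subsection \ref{hier}, let $\Theta_Q=V_Q^*V_Q$ and
$$
F_p(Q)=\frac{2\pi\log r}{\mathrm{area}(Q)}\,\E\big(\Tr\Theta_Q^p\,;\,Q\text{ is good}\big).
$$
When $p<0$, we assume that $V_0$ is invertible.

\begin{proposition}\label{momentbound}
For every integer $p$ there is a constant $C$, depending only on $p$ and $M$, such that, uniformly in $V_0$ and with $d=d_{Q_*}$,
$$
F_p(Q_*)\ge d\,\mu_p\big((1-\eps)d\big)-Cm^{-1/2}-o(1).
$$
\end{proposition}

\begin{proof}
Consider a good square $Q$. Write $R=\bigoplus V_B$, $S=RR^*$ and $\Theta=R^*R$. Then $V_Q=P_QRD^{-1}$, with $D$ diagonal. By (\ref{good}) and (\ref{norms}), in operator norm,
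$$
D^2=\Id+\Delta+O(\gamma^3),\qquad\Delta=\mathrm{diag}(\|Zv\|^2),
$$
where $v$ runs over the columns of $R$. Put $H=Z+Z^*$. For $p\ge1$, we expand
$$
\Tr\Theta_Q^p=\Tr\big((\Id+Y+Y^*+Y^*Y)RD^{-2}R^*\big)^p .
$$
The terms of first order vanish, because $S$ is block diagonal and $Y$ is strictly block triangular. Every term contains $2p$ factors $R$ or $R^*$, so H\"older's inequality bounds the terms of order three or more by $O(\gamma^3)\Tr\Theta^p$. Replacing $Y$ by $Z$ at second order has the same cost. Thus
$$
\Tr\Theta_Q^p=(1+O(\gamma^3))\Tr\Theta^p+p\Tr(Z^*ZS^p)-p\Tr(\Delta\Theta^p)
+\frac p2\sum_{\alpha=1}^{p-1}\Tr(HS^\alpha HS^{p-\alpha}).
$$
In the same way, using $(P_Q^*P_Q)^{-1}=\Id-Y-Y^*-Z^*Z+H^2+O(\gamma^3)$,
$$
\Tr\Theta_Q^{-p}=(1+O(\gamma^3))\Tr\Theta^{-p}+p\Tr(ZZ^*S^{-p})+p\Tr(\Delta\Theta^{-p})
+\frac p2\sum_{\alpha=1}^{p-1}\Tr(HS^{-\alpha}HS^{\alpha-p}).
$$
The implied constants depend only on $p$.

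Condition on good children. Both $\E Z^*Z$ and $\E\Delta$ equal $\bigoplus c_B\Id$, while $\E ZZ^*=\bigoplus c'_B\Id$. Moreover
$$
\E\Tr(HS^\alpha HS^\beta)=\sum_{B\ne B'}w_{BB'}\Tr\Theta_B^\alpha\,\Tr\Theta_{B'}^\beta .
$$
This also holds over $\HH$: if $S^\alpha=S_1+S_2\jj$ with $S_1,S_2$ complex, then $ZS^\alpha Z^*=ZS_1Z^*+ZS_2Z^{\mathsf T}\jj$, and the second term is centered. The quadratic terms are bounded by $C\|Z\|^2\Tr\Theta^{\pm p}$. By Lemma \ref{onestep}, restricting their expectation to the event that $Q$ is good therefore costs $o(1)\Tr\Theta^{\pm p}$.

Distinct children are independent, and all are good with probability $1-o(1)$. Identify them with $\{1,\dots,L\}^2$ and recall that $\log r=m\log L$. For every $p\ne0$ and large $L$, we obtain
\begin{equation}\label{recursion}
F_p(Q)\ge(1-Cm^{-3/2})_+\Big(\overline{F_p}+\frac{|p|}{2m}\sum_{(\alpha,\beta)\in\mathcal I_p}\cE(F_\alpha,F_\beta)\Big).
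\end{equation}

We compare this with $\varphi_p(d,u)=d\,\mu_p(du)$. By (\ref{ode}), for $d\le M$ and $u\le1$,
$$
\varphi_p(d,u+1/m)=\varphi_p(d,u)+\frac{|p|}{2m}\sum_{(\alpha,\beta)\in\mathcal I_p}\varphi_\alpha(d,u)\varphi_\beta(d,u)+O(m^{-2}).
$$
Let $\eta_l$ be the maximum of $(\varphi_q(d_Q,l/m-\eps)-F_q(Q))_+$ over squares $Q$ of level $l$ and integers $q$ between $0$ and $p$, inclusive. The index $q=0$ contributes $o(1)$. For a base square, $\Tr\Theta_A=n_A$ and Jensen's inequality give $F_q(A)\ge d_A$. So $\eta_{\eps m}=0$.

The density of $Q$ is the average of the densities of its children. In (\ref{recursion}), bound each $F_q(B)$ below by $(\varphi_q(d_B,l/m-\eps)-\eta_l)_+$. Then apply Jensen's inequality to the first term and Lemma \ref{energy} to the others. This gives
$$
\eta_{l+1}\le(1+C/m)\eta_l+Cm^{-3/2}+o(1).
$$
Hence $\eta_m\le Cm^{-1/2}+o(1)$, with a new constant $C=C(p,M)$.
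\end{proof}

\subsection{From one family to all families}

We now return to the true Schur form, in which the base blocks are also Gaussian.

\begin{proposition}\label{deviation}
Fix $M,\eps$, an integer $p\ne0$, and $t,b>0$ with $b^p<\mu_p((1-\eps)t)$. For $m$ large enough and any fixed $\delta$, the following holds for large $N$. Take any configuration with $d_{Q_*}\ge t$ and $\log r\ge(\log N)^{1/3}$. Let $T$ have these points on its diagonal and i.i.d.\ standard entries above it, and let $V$ be its matrix of unit eigenvectors. Then
$$
\PP\big(\|(V^*V)^p\|\le b^p,\ \|V\|\le\log^2N\big)\le2e^{-\omega},\qquad\omega=r^2\log^2N .
$$
\end{proposition}

\begin{proof}
Let $n\ge tr^2/(2\pi\log r)$ be the number of points. Write $T=\La+U^{\rm in}+U^{\rm out}$, where $U^{\rm in}$ holds the entries inside the base squares. We use Gaussian isoperimetry \cite{Led} in the following form: the probability of being at Frobenius distance at least $y$ from a set of probability at least $1/2$ is at most $e^{-y^2}$.

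By (\ref{tail}), $\|U^{\rm in}\|\le r_0(\log r)^{-1/4}$ with probability at least $1/2$. So, outside an event of probability $e^{-\omega}$,
$$
U^{\rm in}=U_1+U_2,\qquad\|U_1\|\le r_0(\log r)^{-1/4},\qquad\|U_2\|_2\le\sqrt\omega .
$$
Fix such a $U^{\rm in}$, and let $V_0$ be the matrix of unit eigenvectors of $\La+U^{\rm in}$. Let $\mathcal B$ be the set of values of $U^{\rm out}$ for which the event in the statement occurs. It suffices to show that $\PP(\mathcal B)\le e^{-\omega}$. Suppose that this fails along a sequence with $N\to\infty$.

Let $U^\circ$ have the law of $U^{\rm out}$. Apply Subsection \ref{hier} to $T^\circ=\La+U^\circ$, whose base blocks are diagonal. This gives a matrix $P$ with $T^\circ P=P\La$. Let $V^\circ$ be $PV_0$ with normalized columns. By isoperimetry, the median distance from $U^\circ$ to $\mathcal B$ is at most $\sqrt\omega$. Hence, with probability $1-o(1)$, the square $Q_*$ is good for $T^\circ$ and some $U^{\rm out}\in\mathcal B$ satisfies $\|U^{\rm out}-U^\circ\|_2\le2\sqrt\omega$. We work on this event, and let $T,V$ correspond to this $U^{\rm out}$.

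The matrix $X=P^{-1}V$ satisfies
$$
X\La-\La X=P^{-1}(T-T^\circ)V .
$$
Points in different base squares are at distance at least $2\delta r_0$. By (\ref{entry}), the part of $X$ outside the base blocks has Frobenius norm at most
$$
\frac{2^m}{2\delta r_0}\Big(\|U_1\|\sqrt n+3\sqrt\omega\,\|V\|\Big)=o(\sqrt n).
$$
Here we used that $r_0=r^\eps$ dominates every power of $\log N$ and of $\log r$. By triangularity, the base blocks of $X$ are those of $V$. They form the matrix $V_0E$, where $E$ is diagonal with entries in $(0,1]$. Thus $\|V-PV_0E\|_2=o(\sqrt n)$. Normalizing a vector at most doubles its distance to a given unit vector, so
\begin{equation}\label{close}
\|V-V^\circ\|_2=o(\sqrt n).
\end{equation}

Next we arrange that $\|(V^{\circ*}V^\circ)^p\|$ is bounded by a constant whenever $Q_*$ is good. If $p<0$, this is automatic. Indeed $(V_0E)^{-1}$ is the block diagonal part of $V^{-1}$, so the deterministic matrix $V_0$ satisfies $\|V_0^{-1}\|\le b^{-1/2}$. It follows that $\|(V^\circ)^{-1}\|\le4^mb^{-1/2}$.

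If $p>0$, write $V_0=P^{-1}V^\circ D$, with $D$ diagonal and $\|D\|\le2^m$. One realization of (\ref{close}) shows that $V_0$ is within Frobenius distance $o(\sqrt n)$ of a matrix of norm at most $4^m\sqrt b$. Take the block diagonal part of that matrix. Normalize its columns of length at least $1/2$, and replace the other columns by the corresponding coordinate vectors. The result is deterministic and block diagonal, has unit columns and bounded norm, and is still within $o(\sqrt n)$ of $V_0$. We use it instead of $V_0$ in the definition of $V^\circ$. Then (\ref{close}) remains true, and $\|V^\circ\|$ is bounded when $Q_*$ is good.

In both cases, $x\mapsto x^{2p}$ is Lipschitz on a fixed interval containing the singular values of $V$ and $V^\circ$. The $\ell^2$ distance between the ordered singular values is at most $\|V-V^\circ\|_2$. So $\Tr(V^{\circ*}V^\circ)^p\le n(b^p+o(1))$ with probability $1-o(1)$. This trace is $O(n)$ whenever $Q_*$ is good, and therefore
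$$
F_p(Q_*)\le d_{Q_*}\big(b^p+o(1)\big).
$$
Since $d_{Q_*}\ge t$ and $\mu_p$ is nondecreasing, this contradicts Proposition \ref{momentbound} as soon as $Cm^{-1/2}<t\,(\mu_p((1-\eps)t)-b^p)$.
\end{proof}

It remains to find a configuration inside an arbitrary family, which we do by a density increment argument.

\begin{theorem}[Lower bound]\label{lower}
Let $\F$ be $\C$ or $\HH$, and fix $t,\eta>0$. With probability tending to one, every $I$ with $|I|\ge tN/\log N$ satisfies both
$$
s_+(I)\ge b_+(t)-\eta\qquad\text{and}\qquad s_-(I)\le b_-(t)+\eta .
$$
\end{theorem}

\begin{proof}
We may assume that $\eta<1$. Let $b$ be $b_+(t)-\eta$ or $b_-(t)+\eta$. By Lemma \ref{moments} there is an integer $p$, positive in the first case and negative in the second, with $b^p<\mu_p(t)$. We have to exclude $\|\Gamma_I^p\|\le b^p$. Choose $t'<t$ and $\eps$ with $b^p<\mu_p((1-\eps)t')$, and set $M=(3/\eps)^4t$. Then take $m$ as in Proposition \ref{deviation} for $t'$, and $\delta$ with $5\delta mM<t-t'$.

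Condition on a spectrum with the first two properties of Lemma \ref{eigenvalues}, and identify $I$ with its set of eigenvalues. Let $r_1$ be the largest power of $2^m$ not exceeding $\sqrt N/\log N$. A \emph{cell} is a square of one of the grids $2^{mj}\Z^2$, $j\ge1$, with side at most $r_1$. Let $\nu(Q)$ be the number of points of $I$ per unit area in a cell $Q$. The cells of side $r_1$ that meet the spectrum have total area at most $(1+o(1))\pi N$. So one of them satisfies $2\pi\nu(Q)\log r_1\ge t-o(1)$.

Let $Q_*$ be a cell that maximizes
$$
\nu(Q)\,\big(\log\mathrm{side}(Q)\big)^4,
$$
and let $r=L^m$ be its side. Maximality has three consequences. First, $d_{Q_*}=2\pi\nu(Q_*)\log r\ge t-o(1)$, because $r\le r_1$. Second, $\log r\ge c\sqrt{\log N}$, because $\nu\le\log N$. Third, if $r'$ is the largest power of $2^m$ not exceeding $r^{\eps/2}$, then every cell $S$ of side $r'$ has $\nu(S)\le(3/\eps)^4\nu(Q_*)$.

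Put $\theta=\min(1,t/d_{Q_*})$. In each cell $S\subset Q_*$ of side $r'$, keep $\lfloor\theta n_S\rfloor$ of the $n_S$ points. Now $d_{Q_*}=t-o(1)$, and each such cell has density at most $M$. Base squares are unions of these cells, so condition (ii) holds. Finally, delete the points that violate (i). At each level they lie in cells of side $r'$ with total area at most $5\delta r^2$, so $d_{Q_*}$ decreases by at most $5\delta mM$. We are left with a configuration $J\subset I$ with $d_{Q_*}\ge t'$.

If $\|\Gamma_I^p\|\le b^p$, then $\|\Gamma_J^p\|\le b^p$. On the event of Corollary \ref{crude}, we also have $\|\Gamma_J\|\le\log^4N$. There are $O(N)$ possible cells $Q_*$, and one of side $r$ contains at most $2^{r^2\log N}$ sets of eigenvalues. By Fact \ref{schur} and Proposition \ref{deviation}, each admissible $J$ in it satisfies these two bounds with conditional probability at most $2e^{-r^2\log^2N}$. A union bound ends the proof.
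\end{proof}

\section{An optimal family}

\begin{theorem}[Construction]\label{upper}
Let $\F$ be $\C$ or $\HH$, and fix $t,\eta>0$. With probability tending to one, there is a set $I$ with $|I|\ge(1-\eta)tN/\log N$ and
$$
b_-(t)-\eta\le s_-(I)\le s_+(I)\le b_+(t)+\eta .
$$
\end{theorem}

\begin{proof}
We use Subsection \ref{hier} with $M=t$. We will choose $\eps$ small, then $m$ large, then $\delta$ small. Implied constants depend only on $t$.

\medskip
\emph{Choice of the eigenvalues.}
Take $L=\lceil(3\sqrt N)^{1/m}\rceil$ and $Q_*\supset\Omega_N$, with its lower side on the real axis if $\F=\HH$. Let $\mathcal A$ be the set of base squares contained in $\Omega_N$, and let $\varrho^2=2\pi\log r/t$. In each $A\in\mathcal A$, place a grid of $\lfloor r_0/\varrho\rfloor^2$ squares of side $\varrho$. From each of these, select one eigenvalue in the concentric square of side $\varrho/2$, if there is one. Then delete the points that violate (i).

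By Lemma \ref{eigenvalues} and Markov's inequality, only a proportion $o(1)$ of the selections fail, with probability tending to one. We obtain a $\varrho/2$-separated configuration $J$, depending only on the spectrum, with
$$
|J|\ge\big(1-O(m\delta)-o(1)\big)\,tN/\log N .
$$
Let $T$ and $V$ be as in Fact \ref{schur}. By (\ref{tail}), all base blocks satisfy $\|T_A-\La_A\|\le\delta r_0/4$ with probability $1-o(1)$. Let $V_A$ be the matrix of unit eigenvectors of $T_A$. By Proposition \ref{separated} with $R=r_0^2$ and Markov's inequality, with probability $1-o(1)$ we have
\begin{equation}\label{base}
\|V_A^*V_A-\Id\|=O(\sqrt\eps)
\end{equation}
for all but a proportion $o(1)$ of the squares $A\in\mathcal A$. We condition on base blocks with these properties. Then $V=PV_0D^{-1}$, where $D$ is the diagonal matrix of column lengths of $PV_0$.

\medskip
\emph{The norms of $P$ and $P^{-1}$.}
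For each square $Q$, let $W_Q$ be the $(1+\gamma)$-adapted matrix defined in the proof of Lemma \ref{stopping}. Its definition makes sense whether or not the children are good. Let $X_l$ be the direct sum of the $\cZ(W_Q)$ over squares of level $l$. If $Q_*$ is good, (\ref{good}) and (\ref{product}) give
$$
\|P-\Pi\|=o(1),\qquad\Pi=(\Id+X_m)\cdots(\Id+X_{\eps m+1}).
$$
For an integer $p\ge1$, the function $\Tr(\Pi^*\Pi)^p$ is convex in each $X_l$. We apply Lemma \ref{comparison} one square at a time, from the top level down, each time conditionally on the lower levels. The map $\cZ$ is deterministic. So $\E\Tr(\Pi^*\Pi)^p$ can only increase when the $X_l$ are replaced by independent Gaussian matrices with the laws of $(1+\gamma)\bigoplus_Q\cZ(U)$.

These matrices have independent entries of variance $O(L^{-2})$. By (\ref{sums}), for large $L$ the variances in any row or column sum to at most $s=(1+\gamma)^3t/(2m)$. Note that $ms\to t/2$ as $m\to\infty$. We apply Lemma \ref{gaussianproduct}, with $Z_l=0$ for the missing factors, and then Markov's inequality. With probability $1-o(1)$,
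\begin{equation}\label{Pnorm}
\|P\|^2\le\kappa(t)+\eta'_m,\qquad\text{where }\eta'_m\to0\text{ as }m\to\infty .
\end{equation}
With its indices reversed, $-T^*$ is a model of the same kind, for the configuration reflected in the imaginary axis. Its block diagonalizer is $(P^{-1})^*$. Hence (\ref{Pnorm}) also holds for $P^{-1}$.

\medskip
\emph{The column lengths.}
For $A\in\mathcal A$, let $c(A)$ be the sum of the $c_B$ over the $(1-\eps)m$ squares $B\ne Q_*$ that contain $A$. Let $v$ be a unit vector supported in a child $B$ and determined by the lower levels. Given these levels, $\|Zv\|^2$ is a sum of independent terms indexed by rows. It has mean $c_B$ and variance at most $2c_B/L^2$. By (\ref{good}), (\ref{norms}) and Chebyshev's inequality, with probability $1-o(1)$, all but $o(|J|)$ indices $j$ satisfy
$$
\log D_{jj}^2=c(A)+O(m^{-1/2}),
$$
where $A$ is the base square containing $\la_j$.

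To estimate $c(A)$, let $c^*(A)$ be the same quantity computed with density $t$ on the squares of $\mathcal A$ and $0$ on the other base squares. Then $c(A)\le c^*(A)\le(1-\eps)t/2+o(1)$. Suppose that a square of level $l$ is at distance at least $L^{l+1}/\log L$ from the boundary of its parent, and at least $2r/\log L$ from the complement of $\Omega_N$. Its contribution to $c^*$ is then $t/(2m)+o(1)$. Thus $c^*(A)=(1-\eps)t/2+o(1)$ for all but a proportion $o(1)$ of $\mathcal A$.

Exchanging the order of summation at each level, the lattice sum used for (\ref{sums}) gives
$$
\sum_{A\in\mathcal A}\big(c^*(A)-c(A)\big)\le\big(\tfrac12+o(1)\big)\sum_{A\in\mathcal A}(t-d_A)
=\big(O(m\delta)+o(1)\big)|\mathcal A| .
$$
By Markov's inequality and condition (ii), all but a proportion $O(\sqrt{m\delta})+o(1)$ of the indices satisfy
\begin{equation}\label{lengths}
\log D_{jj}^2=t/2+O\big(\eps+m^{-1/2}+\sqrt{m\delta}\big).
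\end{equation}

\medskip
\emph{Conclusion.}
Let $I$ consist of the indices that satisfy (\ref{lengths}) and whose base square satisfies (\ref{base}). Restrict $V=PV_0D^{-1}$ to these columns. By (\ref{base}), (\ref{Pnorm}) and (\ref{lengths}), the squared singular values lie between $e^{-t/2}\kappa(t)^{-1}$ and $e^{-t/2}\kappa(t)$, up to errors that the choice of $\eps,m,\delta$ makes smaller than $\eta$. The same choice ensures that $|I|\ge(1-\eta)tN/\log N$.
\end{proof}

\begin{corollary}[Threshold]\label{threshold}
Let $\F$ be $\C$ or $\HH$, and let $1\le k=k_N\le N$. The following limits are in probability.
\begin{enumerate}
\item[(a)] If $k\log N/N\to t\in(0,\infty)$, then (\ref{main}) holds.
\item[(b)] $\min_{|I|=k}\|\Gamma_I-\Id\|\to0$ if and only if $k=o(N/\log N)$.
\item[(c)] If $k\log N/N\to\infty$, then $\min_{|I|=k}s_+(I)\to\infty$ and $\max_{|I|=k}s_-(I)\to0$.
\end{enumerate}
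\end{corollary}

\begin{proof}
For (a), apply Theorem \ref{lower} with a slightly smaller $t$. Apply Theorem \ref{upper} with a slightly larger $t$, and pass to a subfamily of size $k$. The functions $b_\pm$ are continuous, so (\ref{main}) follows. Parts (b) and (c) follow in the same way, using subsequences for the necessity in (b). Indeed $b_+(t)>1$ for $t>0$, $b_\pm(t)\to1$ as $t\to0$, and $b_+(t)\to\infty$, $b_-(t)\to0$ as $t\to\infty$.
\end{proof}

The separation in Proposition \ref{separated} is also optimal. For any fixed $C$, Lemma \ref{eigenvalues} provides a $C\sqrt{\log N}$-separated set of eigenvalues whose size is of order $N/\log N$. By Theorem \ref{lower}, the Gram matrix of their eigenvectors stays away from the identity.

\appendix
\section{Appendix -- The free log-normal law and Gaussian products}

Let $z_t>0$ be the solution of $tz(1+z)=1$. The function
$$
\chi(z)=\frac z{1+z}\,e^{-t(z+1/2)}
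$$
has positive derivative on $[0,z_t)$, and a direct computation gives $\chi(z_t)=1/\kappa(t)$. The first lemma is known (see \cite{Bia}), and we include its short proof.

\begin{lemma}\label{moments}
For $p\ge1$, the solutions of (\ref{ode}) are
$$
\mu_p(t)=\frac1p\,[z^{p-1}]\,(1+z)^pe^{ptz},\qquad\mu_{-p}(t)=e^{pt}\mu_p(t).
$$
For $t>0$, $\mu_p(t)^{1/p}\to b_\pm(t)$ as $p\to\pm\infty$.
\end{lemma}

\begin{proof}
Define $\mu_p$ by the first formula. By Lagrange inversion, $\psi=\sum_{p\ge1}\mu_pu^p$ satisfies $\psi=u(1+\psi)e^{t\psi}$. Differentiating gives $\partial_t\psi=\frac12u\,\partial_u(\psi^2)$, which is (\ref{ode}) for $p>0$. The formula for $\mu_{-p}$ is then checked by substitution.

Let $g(z)=(1+z)e^{tz}$. The probability law with generating function $g(z_tz)/g(z_t)$ has mean one. By the local limit theorem, a sum of $p$ independent variables with this law equals $p-1$ with probability of order $p^{-1/2}$. Hence $\mu_p^{1/p}\to g(z_t)/z_t=b_+(t)$ as $p\to\infty$. The other limit follows from $e^tb_+(t)=1/b_-(t)$.
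\end{proof}

The idea of the next proof, comparing moments with those of smaller matrices with i.i.d.\ entries, is taken from \cite{BvH}.

\begin{lemma}\label{gaussianproduct}
Fix $m$ and $s>0$, and let $n\le L^{2m}$. Let $Z_1,\dots,Z_m$ be independent $n\times n$ matrices with independent, rotation invariant complex Gaussian entries. Assume that the variances are at most $s/L$, and sum to at most $s$ in each row and column. Put $\Pi=(\Id+Z_m)\cdots(\Id+Z_1)$ and $p=\lceil\log^2L\rceil$. Then
$$
\limsup_{L\to\infty}\big(\E\Tr(\Pi^*\Pi)^p\big)^{1/p}\le K(m,s),
$$
where $K(m,s)$ depends only on $m$ and $s$, and $\limsup K(m,s)\le\kappa(t)$ when $m\to\infty$ and $ms\to t/2$.
\end{lemma}

\begin{proof}
Expand the trace and apply Wick's formula. A pairing of $2q$ Gaussian factors identifies indices, and produces a connected multigraph with $q$ edges and some number $v$ of vertices. Its contribution is the sum, over all labelings of the vertices, of the product of the variances along the edges. Bound the edges outside a spanning tree by $s/L$, and sum over the tree starting from its leaves. The contribution is at most
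$$
n\,s^{v-1}(s/L)^{q-v+1}=\frac nL\,L^v(s/L)^q .
$$
This is $n/L$ times the contribution of the same pairing for $L\times L$ matrices with all variances equal to $s/L$. If $\Pi_L$ denotes the product built from such matrices, then $\E\Tr(\Pi^*\Pi)^p\le n\,\E\|\Pi_L\|^{2p}$.

Haagerup and Thorbj{\o}rnsen \cite{HT} proved that the norm of a fixed polynomial in independent normalized GUE matrices converges almost surely to the norm of the same polynomial in free semicircular elements. Therefore
$$
\|\Pi_L\|^2\to K(m,s):=\|\Pi_\infty\|^2,\qquad
\Pi_\infty=(1+\sqrt s\,c_m)\cdots(1+\sqrt s\,c_1),
$$
where the $c_l$ are free standard circular elements. Outside an event of probability $e^{-cL}$, the $m$ Gaussian matrices have norm at most $3\sqrt s$. On the set where this holds, $\|\Pi_L\|$ is an $O(L^{-1/2})$-Lipschitz function of standard variables. By Gaussian concentration, $\PP(\|\Pi_L\|^2>K(m,s)+\eta)\le e^{-c'L}$ for fixed $\eta>0$ and large $L$. Also $\E\|\Pi_L\|^{4p}\le C^p$, since $p\le L$. The first claim follows from the Cauchy--Schwarz inequality and $n^{1/p}\to1$.

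For the second claim we use the $S$-transform. For a positive element $x$, with $\E$ now denoting the trace state, let $\psi_x(u)=\sum_{j\ge1}\E(x^j)u^j$ and $S_x(z)=\frac{1+z}z\psi_x^{-1}(z)$. This transform is multiplicative over free factors \cite{Voi}. Let $x=1+\xi=|1+\sqrt s\,c_1|^2$. Then $\|\xi\|=O(\sqrt s)$, $\E\xi=s$ and $\E\xi^2=2s+2s^2$. As $s\to0$, locally uniformly in $y\in\C$,
$$
h(y):=\E\frac\xi{1-y\xi}=s(1+2y)+O(s^{3/2}).
$$
The map $y\mapsto z=\psi_x(y/(1+y))=y+y(1+y)h(y)$ is therefore close to the identity, and invertible on any fixed disk when $s$ is small. It follows that
$$
S_x(z)=\frac{1+yh(y)}{1+(1+y)h(y)}=1-s(1+2z)+O(s^{3/2}).
$$
The inverse of the moment series of $\Pi_\infty^*\Pi_\infty$ is $\chi_m(z)=\frac z{1+z}S_x(z)^m$. It converges to $\chi$ uniformly on a complex neighborhood of $[0,z_t]$.

Fix $0<z<z_t$. For large $m$ we have $\chi_m'>0$ on $[0,z]$, so the moment series continues analytically along $[0,\chi_m(z))$. Its coefficients are nonnegative, and Pringsheim's theorem shows that its radius of convergence $1/K(m,s)$ is at least $\chi_m(z)$. Let $m\to\infty$, and then $z\to z_t$.
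\end{proof}

\end{document}
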